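\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\An}{\operatorname{An}}
\newcommand{\Ant}{\operatorname{Ant}}
\newcommand{\ant}{\operatorname{ant}}
\newcommand{\J}{\mathcal{J}}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A short proof of the equivalence of Markov properties\\ for mixed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadeghi and Lauritzen showed that, for compositional graphoids, the pairwise
Markov property of a maximal ribbonless graph is equivalent to the global one.
We give a short, self-contained proof. Its main step is that two nodes of an
anterior set are independent given the rest of that set, unless a walk of
colliders joins them within it. This follows by an induction with two cases,
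one settled by composition and the other by contraction. The global property is
then obtained as for undirected graphs.
\end{abstract}

\section{Introduction}

\subsection{Introduction and motivation}
A mixed graph specifies conditional independencies in two ways. The pairwise
Markov property attaches one statement to each missing edge, and the global
Markov property attaches one to each $m$-separation. The main theorem of
Sadeghi and Lauritzen \cite[Theorem~3]{SL} says that the two agree when the
graph is maximal and ribbonless and the independence model is a compositional
graphoid. Ribbonless graphs include ancestral and summary graphs, and they may
have multiple edges, directed cycles, and arrowheads pointing to lines.

The proof in \cite{SL} runs three inductions over arbitrary conditioning sets,
and has to follow $m$-separation as nodes enter and leave these sets. It draws
on nine lemmas and three further results: that $m$-separation is itself a
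compositional graphoid, that a ribbonless graph is Markov equivalent to its
anterior graph, and that maximality is characterised by primitive inducing
paths.

We use none of these three results. Our induction concerns only statements of
the form $\langle i,j\mid S\setminus\{i,j\}\rangle$ with $S$ an anterior set.
The pairwise statements already have this form, and $m$-separation does not
appear in the induction at all. Four elementary lemmas on graphs complete the
argument, and everything is proved from the definitions.

\subsection{Some earlier results on Markov properties}
For undirected graphs and graphoids, the equivalence is due to Pearl and Paz
\cite{PP}, whose argument is our last step. Separation was reduced to the
undirected case by moralisation for directed acyclic graphs \cite{LDLL}, and by
augmentation for ancestral graphs \cite[Sections~3.5 and~3.6]{RS} and acyclic
directed mixed graphs \cite{R}. Lemma~\ref{lem:open} adapts one half of this
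reduction, with its usual rerouting argument, to ribbonless graphs. Removing a
childless node from an ancestral set is the device used for the ordered local
Markov property in \cite{R}. Lemma~\ref{lem:terminal} extends the fact behind
it, namely that the neighbours of such a node in the augmented graph are
pairwise adjacent.

Kang and Tian \cite{KT} used composition to reduce the ordered local property,
and \cite{SL} attributes to them the conjecture that the equivalence holds for
maximal ancestral graphs. Sadeghi and Wermuth \cite{SW} used intersection,
contraction and composition to pass between several pairwise properties of
regression graphs, relying on \cite{SL} for the global property. Lauritzen and
Sadeghi \cite[Theorem~4]{LS} established the equivalence for maximal chain mixed
graphs, a class that includes chain graphs but excludes directed cycles.

From \cite{SL} we keep the use of endpoint-identical edges as shortcuts, and of
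composition followed by weak union to enlarge a conditioning set. The idea of
adding an edge along an inducing path, used in Lemma~\ref{lem:max}, comes from
\cite{RS}; see also \cite[Section~5]{SL}. Our contribution is the direct
induction in Proposition~\ref{prop:key} and the shorter route that it opens.

\subsection{Structure of the paper}
Section~\ref{sec:basic} fixes the notation, and Section~\ref{sec:ant} describes
anterior sets. Section~\ref{sec:rg} contains two lemmas on ribbonless graphs.
Section~\ref{sec:max} treats maximality, which is needed only to pass from the
global property to the pairwise one. The theorem is proved in
Section~\ref{sec:markov}.

\section{Basic definitions and concepts}\label{sec:basic}

\subsection{Graph theoretical definitions}
Throughout, $G$ is a \emph{loopless mixed graph} on a finite node set $V$. Each
edge joins two distinct nodes and is a line $u-v$, an arrow $u\to v$, or an arc
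$u\leftrightarrow v$. Multiple edges are allowed.

A \emph{walk} is a sequence of consecutive edges, or a single node, and a
\emph{path} is a walk that repeats no node. A walk is \emph{in} a set $S$ if
all its nodes belong to $S$. An inner occurrence of a node on a walk is a
\emph{collider} if the edges before and after it both have an arrowhead there,
and a \emph{non-collider} otherwise. A \emph{collider walk} is a walk without
non-colliders; a single edge is an example. Two paths between the same nodes are
\emph{endpoint-identical} if, at each endpoint, both or neither have an
arrowhead.

A path or cycle is \emph{directed} if it consists of arrows, all traversed
forwards. As in \cite{S}, two opposite arrows form a directed cycle. We write
$\An(X)$ for the set of nodes from which a directed path, possibly of length
zero, leads to $X$. We do not distinguish a node $i$ from the set $\{i\}$.

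\subsection{Independence models}
An \emph{independence model} $\J$ over $V$ is a set of triples
$\langle X,Y\mid C\rangle$ of disjoint subsets of $V$, including all those with
$X$ or $Y$ empty. For disjoint $X,Y\subseteq S\subseteq V$, we abbreviate
\[
 [X,Y]_S \quad\text{for}\quad
 \langle X,Y\mid S\setminus(X\cup Y)\rangle\in\J .
\]
In this notation, $\J$ is a \emph{compositional graphoid} if the following hold
for every $S\subseteq V$ and all disjoint $X,Y,Z\subseteq S$:
\begin{align*}
 [X,Y]_S &\ \Longrightarrow\ [Y,X]_S &&\text{(symmetry)},\\
 {[X,Y\cup Z]_S} &\ \Longrightarrow\ [X,Y]_{S\setminus Z}
   &&\text{(decomposition)},\\
 {[X,Y\cup Z]_S} &\ \Longrightarrow\ [X,Y]_S &&\text{(weak union)},\\
 {[X,Y]_S}\ \text{ and }\ [X,Z]_S &\ \Longrightarrow\ [X,Y\cup Z]_S
   &&\text{(intersection)},\\
 {[X,Y]_{S\setminus Z}}\ \text{ and }\ [X,Z]_S
   &\ \Longrightarrow\ [X,Y\cup Z]_S &&\text{(contraction)},\\
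 {[X,Y]_{S\setminus Z}}\ \text{ and }\ [X,Z]_{S\setminus Y}
   &\ \Longrightarrow\ [X,Y\cup Z]_S &&\text{(composition)}.
\end{align*}
We use symmetry without mention. By repeated intersection,
\begin{equation}\label{eq:int}
 [x,y]_S\ \text{ for all }x\in X,\ y\in Y
 \quad\Longrightarrow\quad [X,Y]_S .
\end{equation}

\section{Separation and anterior sets in mixed graphs}\label{sec:ant}

\subsection{The $m$-separation criterion}
Let $A$, $B$, $C$ be disjoint sets of nodes. A path is \emph{$m$-connecting}
given $C$ if it has no collider outside $\An(C)$ and no non-collider in $C$. We
write $A\perp_m B\mid C$ when no such path joins $A$ to $B$. These triples form
the independence model $\J_m(G)$.

\subsection{Anterior sets}
The \emph{anterior graph} $G^*$ results from deleting arrowheads at endpoints
of lines until none is left. A node $u\neq v$ belongs to $\ant(v)$ if $G^*$ has
a path from $u$ to $v$ made of lines followed by forward arrows, where either
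part may be empty. We write $u\preceq v$ if $u=v$ or $u\in\ant(v)$, and put
\[
 \Ant(X)=\{u: u\preceq x\text{ for some }x\in X\}.
\]
A set $S$ is \emph{anterior} if $\Ant(S)=S$.

To read $\preceq$ from $G$ itself, let
\[
 L=\An(\{v: v\text{ is an endpoint of a line of }G\}).
\]
A \emph{step} from $u$ to $v$ is an arrow $u\to v$ of $G$ or, if $u\in L$, any
edge between $u$ and $v$. Thus an edge at $u$ fails to be a step from $u$
exactly when $u\notin L$ and the edge has an arrowhead at~$u$.

\begin{lemma}\label{lem:ant}
The following hold in every loopless mixed graph.
\begin{enumerate}
\item[(a)] We have $u\preceq v$ if and only if a sequence of steps, possibly
empty, leads from $u$ to $v$. In particular, $\preceq$ is transitive and every
set $\Ant(X)$ is anterior.
\item[(b)] If $u\preceq v$ and $u\notin L$, then $u\in\An(v)$ and $v\notin L$.
\item[(c)] An $m$-connecting path between $A$ and $B$ given $C$ is in
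$\Ant(A\cup B\cup C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Working backwards along a directed path that ends at an endpoint of a line
turns each of its arrows into a line. So all arrowheads at nodes of $L$ are
deleted in forming $G^*$. Every line created by these deletions has both ends
in $L$, so no other arrowhead is deleted. Hence the steps from $u$ are the
edges at $u$ that have no arrowhead at $u$ in $G^*$. No arrowhead meets a line
in $G^*$, so the paths of steps are exactly those made of lines followed by
forward arrows in $G^*$. Finally, any sequence of steps can be shortened to a
path.

(b) A step from a node outside $L$ is an arrow, and its head is again
outside~$L$.

(c) The set $S=\Ant(A\cup B\cup C)$ contains the endpoints and colliders of the
path. Suppose that $v$ is its first node outside $S$. The preceding edge is not
a step from $v$, so it has an arrowhead at $v$, and $v\notin L$. No directed
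path from $v$ meets a line, and $v$ is a non-collider. Hence the path continues
from $v$ along forward arrows until it reaches a collider or its endpoint. This
gives $v\in S$, a contradiction.
\end{proof}

Nodes $u$ and $v$ are in the same \emph{class} if $u\preceq v\preceq u$. By
Lemma~\ref{lem:ant}(b),
\begin{equation}\label{eq:class}
 \text{a node outside $L$ is alone in its class or lies on a directed cycle in
 its class.}
\end{equation}

\section{Ribbonless graphs}\label{sec:rg}

A \emph{ribbon} is a collider path $\langle h,q,k\rangle$ with no
endpoint-identical edge between $h$ and $k$, such that $q$ or one of its
descendants meets a line or lies on a directed cycle. A graph without ribbons is
\emph{ribbonless} \cite{S,SL}. We use this property only in the following form.
\begin{enumerate}
\item[(R)] If $\langle h,q,k\rangle$ is a collider path and $q$ lies in $L$ or
on a directed cycle, then some edge between $h$ and $k$ is endpoint-identical
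to it.
\end{enumerate}
Substituting this edge for $\langle h,q,k\rangle$ on a longer path does not
change which of the remaining nodes are colliders.

\subsection{Open walks}
Call a walk \emph{$C$-open} if none of its non-colliders is in $C$. No
condition is placed on its colliders.

\begin{lemma}\label{lem:open}
If $A\perp_m B\mid C$ in a ribbonless graph, then no $C$-open walk in
$S=\Ant(A\cup B\cup C)$ joins $A$ to $B$.
\end{lemma}

\begin{proof}
Let $A'\supseteq A$ be the set of nodes from which a directed path avoiding $C$
leads to $A$, and define $B'\supseteq B$ likewise. These sets are disjoint.
Otherwise, two such paths from a common node, of least total length, would form
an $m$-connecting path between $A$ and $B$.

If the lemma fails, there is a shortest $C$-open walk $\pi$ in $S$ from $A'$ to
$B'$. It has no inner node in $A'\cup B'$. It is a path, since cutting out the
part between two occurrences of a node $v$ leaves a $C$-open walk: if $v\in C$,
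both occurrences are colliders, and so is the merged one. By (R) and
minimality, no collider of $\pi$ is in $L$. Each collider is therefore in
$\An(A\cup B\cup C)$ by Lemma~\ref{lem:ant}(b) and, being outside $A'\cup B'$,
in $\An(C)$.

Now prolong $\pi$ at its two ends by directed paths to $A$ and to $B$, lying in
$A'$ and $B'$ respectively. The result is a path, and no collider or node of
$C$ has been added. It is thus $m$-connecting given $C$, a contradiction.
\end{proof}

\subsection{Terminal classes}
Let $S$ be an anterior set. A class $T\subseteq S$ is \emph{terminal} in $S$ if
$t\not\preceq s$ for all $t\in T$ and $s\in S\setminus T$. In that case
$S\setminus T$ is again anterior. By finiteness, every node of $S$ lies in
$\Ant(T)$ for some terminal class $T$.

Two distinct nodes are \emph{linked} in $S$ if a collider walk in $S$ joins
them. This corresponds to adjacency in the augmented graph of \cite{R,RS}.

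\begin{lemma}\label{lem:terminal}
Let $T$ be a terminal class of an anterior set $S$ in a ribbonless graph, and
let $i,j\in S\setminus T$ be distinct.
\begin{enumerate}
\item[(a)] A node of $S\setminus T$ that is linked in $S$ to some node of $T$
is linked in $S$ to all of them.
\item[(b)] If $i$ and $j$ are each linked in $S$ to a node of $T$, then they
are linked in $S$ to each other.
\end{enumerate}
\end{lemma}

\begin{proof}
There is nothing to prove unless an edge joins some $t\in T$ to some
$s\in S\setminus T$. No such edge is a step from $t$, so $t\notin L$ and every
such edge has an arrowhead at $t$. If $T\neq\{t\}$, then by \eqref{eq:class}
there is an arrow $h\to t$ on a directed cycle in $T$. Applied to
$\langle h,t,s\rangle$, property (R) gives an edge between $h$ and $s$ with no
arrowhead at $h$. Then $h\preceq s$, which is impossible. Hence $T=\{t\}$,
proving (a). Collider walks in $S$ from $i$ and from $j$ to $t$ both end in an
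arrowhead, so together they form a collider walk, proving (b).
\end{proof}

\section{Maximal ribbonless graphs}\label{sec:max}

A ribbonless graph $G$ is \emph{maximal} if no edge can be added between
non-adjacent nodes without changing $\J_m(G)$. One may instead require that
each non-adjacent pair be $m$-separated by some set. That requirement clearly
implies maximality, and the next lemma gives the converse, so our proof covers
both definitions. For general mixed graphs, with a walk-based separation
criterion, the two notions differ \cite{MS}.

\begin{lemma}\label{lem:max}
Let $i$ and $j$ be distinct non-adjacent nodes of a maximal ribbonless graph
$G$, and let $S=\Ant(\{i,j\})$. Then $i\perp_m j\mid S\setminus\{i,j\}$.
\end{lemma}

\begin{proof}
Suppose that a path between $i$ and $j$ is $m$-connecting given
$S\setminus\{i,j\}$. By Lemma~\ref{lem:ant}(c) it is in $S$, so it is a
collider path. Let $\pi$ be a shortest collider path in $S$ between $i$ and
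$j$. By (R) and \eqref{eq:class}, each inner node of $\pi$ is alone in its
class. Form $G'$ by adding an edge $e$ between $i$ and $j$ that is
endpoint-identical to $\pi$.

We first check that $G'$ has the same relation $\preceq$ as $G$. Let $q$ be the
inner node next to $i$ on $\pi$. If $i\in L$, or if $e$ has no arrowhead at
$i$, then $i\preceq q$ in $G$. Thus $q\not\preceq i$, so $q\preceq j$, and it
follows that $i\preceq j$ and $j\not\preceq i$. The same holds with $i$ and $j$
exchanged. In particular, $e$ is not a line, and by Lemma~\ref{lem:ant}(b) it
is not an arrow into $L$ from outside. So $L$ is unchanged, and a step along
$e$ gives only a relation that already holds in $G$.

Now take an $m$-connecting path of $G'$ between $A$ and $B$ given $C$. By
Lemma~\ref{lem:ant}(c) it is in $W=\Ant(A\cup B\cup C)$. If it uses $e$, then
$S\subseteq W$, and we replace $e$ by $\pi$. In either case we have a $C$-open
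walk of $G$ in $W$, so $A\perp_m B\mid C$ fails in $G$ by
Lemma~\ref{lem:open}. Conversely, $m$-connecting paths of $G$ remain so in
$G'$. Hence $\J_m(G')=\J_m(G)$, contrary to maximality.
\end{proof}

\section{Markov properties for ribbonless graphs}\label{sec:markov}

\subsection{Global and pairwise Markov properties}
An independence model $\J$ over $V$ has the \emph{global Markov property} with
respect to $G$ if $\J_m(G)\subseteq\J$. It has the \emph{pairwise Markov
property} if
\[
 \bigl\langle i,j\mid(\ant(i)\cup\ant(j))\setminus\{i,j\}\bigr\rangle\in\J,
 \qquad\text{that is,}\qquad [i,j]_{\Ant(\{i,j\})},
\]
for all distinct non-adjacent nodes $i$ and $j$.

\subsection{Equivalence of pairwise and global Markov properties}
The main step extends the pairwise property from $\Ant(\{i,j\})$ to larger
anterior sets.

\begin{prop}\label{prop:key}
Let $\J$ be a compositional graphoid with the pairwise Markov property for a
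ribbonless graph. If $S$ is anterior and the distinct nodes $i,j\in S$ are not
linked in $S$, then $[i,j]_S$.
\end{prop}

\begin{proof}
We use induction on $|S|$ and, for fixed $S$, on the number $r(i,j)$ of
terminal classes of $S$ that contain neither $i$ nor $j$. If $r(i,j)=0$, then
$S=\Ant(\{i,j\})$. Unlinked nodes are non-adjacent, so the pairwise property
gives $[i,j]_S$.

Otherwise, let $T$ be a terminal class containing neither node. By
Lemma~\ref{lem:terminal}(b), one of the two nodes, say $i$, is linked in $S$ to
no node of $T$. Note that nodes not linked in $S$ are not linked in any subset
of $S$.

\emph{Case 1: $j$ lies in a terminal class $Y$ that does not contain $i$.}
By Lemma~\ref{lem:terminal}(a), $i$ is linked in $S$ to no node of $Y$. The
induction hypothesis for the smaller anterior sets $S\setminus T$ and
$S\setminus Y$, with \eqref{eq:int}, gives
\[
 [i,Y]_{S\setminus T}\qquad\text{and}\qquad[i,T]_{S\setminus Y}.
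\]
Composition yields $[i,Y\cup T]_S$, and weak union yields $[i,j]_S$.

\emph{Case 2: every terminal class that meets $\{i,j\}$ contains $i$.}
Then $r(i,t)=r(i,j)-1$ for each $t\in T$. The induction hypothesis for
$S\setminus T$ and for these pairs in $S$, with \eqref{eq:int}, gives
\[
 [i,j]_{S\setminus T}\qquad\text{and}\qquad[i,T]_S .
\]
Contraction yields $[i,\{j\}\cup T]_S$, and weak union yields $[i,j]_S$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3]{SL}}]\label{thm:main}
For a compositional graphoid $\J$ over the nodes of a maximal ribbonless graph
$G$, the pairwise and global Markov properties with respect to $G$ are
equivalent.
\end{theorem}

\begin{proof}
The global property implies the pairwise one by Lemma~\ref{lem:max}.

Conversely, assume the pairwise property and let $A\perp_m B\mid C$. Put
$S=\Ant(A\cup B\cup C)$. Let $X$ be the set of nodes of $S\setminus C$ that can
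be reached from $A$ by a $C$-open walk in $S$, and let
$Y=S\setminus(X\cup C)$. Then $A\subseteq X$, and $B\subseteq Y$ by
Lemma~\ref{lem:open}.

No $x\in X$ is linked in $S$ to any $y\in Y$. Indeed, since $x\notin C$, a
$C$-open walk from $A$ to $x$ followed by a collider walk from $x$ to $y$ would
be $C$-open. Proposition~\ref{prop:key} and \eqref{eq:int} now give $[X,Y]_S$,
that is, $\langle X,Y\mid C\rangle\in\J$. By decomposition,
$\langle A,B\mid C\rangle\in\J$.
\end{proof}

\subsection{The role of the compositional graphoid axioms}
The contraction in Case~2 cannot be avoided. Take the graph on $\{i,h,j\}$
whose only edge is $h\to j$. Its pairwise statements are
$\langle i,h\mid\varnothing\rangle$ and $\langle i,j\mid h\rangle$. Together
with their symmetric versions and the trivial statements, they form a model
that satisfies the other five axioms but omits the separation
$\langle i,j\mid\varnothing\rangle$.

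This example also bears on Case~I.2 of the proof in \cite{SL}. The induction
hypothesis there concerns conditioning sets anterior to the separated pair. It
is applied to $\langle i,h\mid C\cup\{j\}\rangle$, although $j$ need not be
anterior to $i$ or $h$, as the example shows with $C=\varnothing$. That step
therefore needs a further argument. The proof above does not rely on it.

Finally, Proposition~\ref{prop:key} uses intersection only to collect the nodes
of a class. It thus holds without that axiom when $G$ has no lines and no
directed cycles. If $G$ is bidirected, every set is anterior, and
Lemma~\ref{lem:open} shows that nodes with $i\perp_m j\mid C$ are not linked in
$C\cup\{i,j\}$. The proposition then gives $\langle i,j\mid C\rangle\in\J$
directly, and composition extends this to sets of nodes. This recovers
\cite[Proposition~2]{SL}: for bidirected graphs, the equivalence holds without
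intersection.

\end{document}
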